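# Limits of Guess-And-Verify Heuristics and Their Hybrids in Expert Classification Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu, Cox, and Davis found that a hybrid of two heuristics builds nearly optimal classification trees on small random problems. One heuristic seeks information, and the other guesses a class and verifies its signature. This paper determines how far such hybrids can be improved in the worst case, for $M$ classes and binary tests with arbitrary positive costs. Let a tree use any test that is undominated in cost and balance, any test in a cheapest signature, and $d$ further tests of any kind on each path. In the worst case, the best such tree costs $\Theta(1+\log M/\log(d+2))$ times the optimum. The lower bound is unconditional and holds for the uniform prior. The published hybrid has worst-case ratio $\Theta(M)$. Given cheapest signatures, it attains the limit $\Theta(\log M)$ for $d=0$, although each of its two components remains at $\Theta(M)$.

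## INTRODUCTION

The designer of a consulting system has two ordinary reasons for asking a question: it is informative for its price, or it helps to confirm a guess cheaply. Qiu, Cox, and Davis (1992), cited below as QCD, built a heuristic on each reason. In their experiments, a hybrid that tries both at every step came within a few percent of the minimum expected cost. This paper calls a question *routine* if either reason supports it and *inspired* otherwise, and measures what routine questioning can achieve. It evaluates the following ways of improving the hybrid, always in the worst case over binary tests with arbitrary positive costs.

o *Adding heuristics:* One could add other trade-offs between information and cost, keep many candidates from each, compute cheapest signatures, and search all the resulting trees. With $M$ equally likely classes, every one of these trees can cost $\Omega(\log M)$ times the optimum.

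o *Allowing inspired questions:* One could also let an expert overrule the heuristics $d$ times per case. With the best possible interventions, the ratio is $\Theta(1+\log M/\log(d+2))$. A constant ratio therefore requires $d=M^{\Omega(1)}$. This is the main result.

o *Computing better signatures:* The published hybrid has ratio $\Theta(M)$. Cheapest signatures reduce this to $\Theta(\log M)$, and ordinary greedy set covering is enough for the same order.

o *Switching less often:* One could simplify the hybrid by changing heuristics at most $k$ times per case. With cheapest signatures, the ratio is then $\Theta(M/(k+1)+\log M)$.

## 1. PROBLEM FORMULATION

A *system* $(A,p,c)$ consists of a zero-one matrix $A$ with $M\ge2$ distinct rows, positive row probabilities $p_i$, and positive column costs $c_j$. A *classification tree* inspects columns until only one row agrees with the answers. Each node has a set $S$ of surviving rows, and columns constant on $S$ are never inspected.

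Fix an optimal tree $T^*$, and let $\ell_i$ be the cost of its path to row $i$, so that $\mathrm{OPT}=\sum_i p_i\ell_i$. The *ratio* of a tree is its expected cost divided by OPT. Unless a prior is fixed, worst cases range over systems with at most $M$ rows. We write $\log$ for $\log_2$.

The *balance* $q_j$ of column $j$ at $S$ is the conditional probability of its less likely answer. Inspecting $j$ reduces the expected entropy by $h(q_j)$, where $h$ is the binary entropy function. Let $H(S)$ be the entropy of $p$ conditioned on $S$, and let $q_u$ be the balance of the column inspected at node $u$. For any node $v$, the chain rule gives

$$\sum_{u\text{ nonterminal, at or below }v}p(S_u)\,h(q_u)=p(S_v)H(S_v).\tag{1}$$

The *width* $w$ of a prior is the largest number of rows whose probabilities are within a factor of 2 of one another. Write $H^*=\max_S H(S)$. Then

$$\sum_{i':\,p_{i'}\le p_i}p_{i'}\le 2wp_i,\qquad H^*\le\log\min\{M,6w\}.\tag{2}$$

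The first inequality follows by grouping rows into bands of ratio 2. It implies that the rank of the true row in any $S$, in order of decreasing probability, has conditional mean at most $2w$. A positive integer variable of mean $x$ has entropy at most $\log(ex)$, which gives the second inequality.

A *signature* of row $i$ at $S$ is a set of columns separating $i$ from every other row of $S$. Its least possible cost is $\sigma_i(S)\le\ell_i$. The procedures of QCD are as follows, with ties broken arbitrarily.

*Entropy heuristic:* Inspect a column maximizing $h(q_j)/c_j$. (This follows QCD's verbal definition.)

*Signature heuristic:*

*Step 1 (Generation):* Give each surviving row $i$ a signature, of cost $s_i$. The *published generator* starts from a seed column and adds columns greedily by probability separated per unit cost. It tries every seed and keeps the cheapest result. As usual in greedy covering, we count only rows not yet separated.

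*Step 2 (Row):* Select a row maximizing $p_i/s_i$.

*Step 3 (Column):* Inspect the column of its signature that is most likely to contradict it.

*Hybrid heuristic:* At every node, try both proposed columns recursively and keep the cheaper subtree.

We call signatures *$\alpha$-accurate* if two conditions hold. First, $s_i\le\alpha\sigma_i(S)$ at every node. Second, a row keeps its previous signature, less the columns that have become constant, whenever that is cheaper than the new one. Thus no $s_i$ increases along a path. Moreover, an inspection in Step 3 either excludes the selected row or lowers its $s_i$ by at least the cost paid. Cheapest signatures are 1-accurate. Greedy covering by the *number* of rows separated per unit cost achieves $\alpha=1+\ln M$ (Chvátal 1979).

As an example, consider the following system $G_L$, with $M=3L+1$ and unit costs. It has rows $(t,a)$ for $1\le t\le L$ and $1\le a\le3$, of probability $\delta2^{-t}$ with $\delta=1/(100L)$. An all-zero row 0 has the remaining probability, which is at least 0.97. Column $X_t$ marks the three rows $(t,\cdot)$, and column $Y_a$ marks the rows $(\cdot,a)$. The width is at most 6. Inspecting the $Y$ columns first shows that $\mathrm{OPT}\le3+3\delta L=3.03$. Section 3 shows that both published heuristics inspect all the $X$ columns instead.

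## 2. ROUTINE AND INSPIRED PROCEDURES

### 2.1 A Lower Bound

For $K\ge1$, call column $j$ *$K$-routine* at $S$ if at least one of the following holds:

(i) Fewer than $K$ columns are both strictly cheaper than $j$ and strictly more balanced at $S$.

(ii) For some $i\in S$, column $j$ lies in a signature of $i$ costing at most $K\sigma_i(S)$.

Otherwise, call it *$K$-inspired*. Condition (i) covers the $K$ best columns under any score that prefers a cheaper and more balanced column. Examples are $h(q)/c$, $q/c$, $q(1-q)/c$, and $1/c$. Condition (ii) covers verification of any guess, in any order, by any $K$-accurate signature.

*Theorem 1: There is an absolute constant $\gamma>0$ with the following property. For every prior $p$, of width $w$, and every integer $d\ge0$, there is a system with prior $p$ and at most $2M$ columns in which every tree with at most $d$ $w^{1/10}$-inspired inspections per path has ratio at least*

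$$\gamma\,\frac{\log w}{\log(d+2)}.$$

*Proof:* The construction hides a cheap hierarchy of tests among random decoys, each priced at its own entropy. The decoys dominate the hierarchy until much of the information has been bought from them. The full proof is in the appendix.

The closest earlier bounds concern the single tree built by choosing the most balanced test. For unit costs and a uniform prior, its worst-case ratio is $\Omega(\log M/\log\log M)$ (Kosaraju et al. 1999; Dasgupta 2004), and this is tight (Li et al. 2020). Unequal costs are therefore necessary in Theorem 1. Sabato (2016) bounds all local greedy rules in a different model, where costs depend on the answers. Blanc et al. (2023) use decoy features to limit the accuracy of depth-bounded trees that search the top $K$ splits. Allowing $d$ departures from a heuristic is the idea of limited discrepancy search (Harvey and Ginsberg 1995).

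Logarithmic hardness of approximation is known through set covering (Chakaravarthy et al. 2011), the problem that QCD used to prove NP-hardness. It does not imply Theorem 1, which allows unlimited computation and exact solutions of the covering problems.

### 2.2 A Matching Construction

*Theorem 2: For every system and every integer $d\ge0$, some tree with at most $d$ 1-inspired inspections per path has ratio $O(1+\log M/\log(d+2))$.*

*Proof:* Let $R=\lfloor\sqrt{d+1}\rfloor$ and $D_0=\min_jc_j\le\mathrm{OPT}$. The strategy runs in phases with budgets $D=D_0,2D_0,4D_0,\ldots$, and stops as soon as one row remains. A phase that begins at $S_0$ has three stages. Balances always refer to the current set $S$.

*Stage 1 (Shrink):* While $|S|>|S_0|M^{-1/R}$ and $\max_jq_j/c_j\ge1/(8D)$, inspect a column attaining this maximum.

*Stage 2 (Imitate):* Place a pointer at the root of $T^*$. Repeat the following while the pointer is at a nonterminal node, with column $j$, and the path in $T^*$ up to and including $j$ costs at most $D$.

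(a) If $q_j<c_j/(8D)$, *skip* $j$: move the pointer along the more likely answer without inspecting anything.

(b) Otherwise, if $c_j\le D/R$, inspect the entropy heuristic's column and leave the pointer in place.

(c) Otherwise, inspect $j$ and move the pointer according to the answer.

*Stage 3 (Verify):* If the pointer is at the leaf of a surviving row $i$, inspect columns of a currently cheapest signature of $i$ until $i$ is confirmed or excluded.

Only steps (c) can be inspired. Each costs more than $D/R$, and together they cost at most $D$, so a phase has at most $R-1$ of them. If Stage 1 ends with $\max_jq_j/c_j<1/(8D)$, then Stage 2 consists entirely of skips. Hence any phase with a step (c) has divided $|S|$ by at least $M^{1/R}$. This happens at most $R$ times on a path. The number of inspired inspections is thus at most $R(R-1)\le d$.

Next we bound the expected cost of a phase, conditional on $S_0$. An inspection in Stage 1 costs $c_j\le8Dq_j\le4D$, and it multiplies $p(S)$ by at most $1-q_j\le e^{-c_j/(8D)}$. If the stage spends more than $x+4D$, it makes an inspection at a node reached after spending more than $x$. The topmost such nodes have disjoint sets of more than $|S_0|M^{-1/R}$ rows, so there are at most $M^{1/R}$ of them. Each has conditional probability at most $e^{-x/(8D)}$. The expected cost of Stage 1 is therefore at most

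$$4D+\int_0^\infty\min\{1,M^{1/R}e^{-x/(8D)}\}\,dx=12D+\frac{8D\ln M}{R}.$$

In a step (b), put $y=c_j/(8D)$, so that $y\le q_j$ and $y\le1/(8R)$. Then

$$\frac{h(q_j)}{c_j}\ge\frac{y\log(1/y)}{c_j}\ge\frac{\log(8R)}{8D}.$$

The entropy heuristic's column does at least as well. By (1), the steps (b) cost at most $8D\log M/\log(8R)$ in expectation. The steps (c) cost at most $D$, and Stage 3 costs at most $\sigma_i(S)\le\ell_i\le D$.

Finally, let $P_D$ be the probability that the phase with budget $D$ is begun. Given the history, a skip takes the wrong branch with probability $q_j<c_j/(8D)$. The columns skipped in a phase have total cost at most $D$, so the conditional probability of any wrong skip is at most $1/8$. If no skip is wrong and the true row has $\ell_i\le D$, the phase classifies the case. Hence

$$P_{2D}\le P_D/8+\Pr[\ell_i>D].$$

For large $D$ only constant columns are skipped, so there are finitely many phases. The sum $X=\sum_DDP_D$ satisfies

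$$X\le D_0+X/4+2\sum_DD\Pr[\ell_i>D]\le X/4+5\,\mathrm{OPT}.$$

Thus $X\le7\,\mathrm{OPT}$, and the ratio is at most $7\bigl(14+8\ln M/R+8\log M/\log(8R)\bigr)$. Since $R\ge\sqrt{d+1}/2$, the theorem follows. ◇

Comparing the probabilities of being unfinished at doubling budgets is a standard device (see Navidi et al. 2020). Li et al. (2020) combine an entropy argument with exhaustive search to depth about $M^\epsilon$, obtaining ratio $O(1/\epsilon)$ for unit costs and a uniform prior. Theorem 2 consults $T^*$, so it describes the best tree in a search space and is not a polynomial-time algorithm.

Taking the uniform prior in Theorem 1 gives $w=M$, and the two theorems meet.

*Corollary: For all integers $d\ge0$ and all $1\le K\le M^{1/10}$, the best tree with at most $d$ $K$-inspired inspections per path has worst-case ratio $\Theta(1+\log M/\log(d+2))$, with absolute constants.*

## 3. WORST-CASE RESULTS AND A REPAIRED HYBRID

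Table 1 compares the procedures of QCD with this limit. Four findings supply its remaining entries.

**Table 1: Worst-Case Ratios with Arbitrary Positive Costs**

| Procedure | At most $M$ classes | Any fixed prior of width $w$ |
|---|---|---|
| Entropy heuristic; published hybrid | $\Theta(M)$ | |
| Signature heuristic, cheapest signatures | $\Theta(M)$ | $\Theta(w)$ |
| Hybrid, cheapest signatures | $\Theta(\log M)$ | $\Theta(1+\log w)$ |
| The same, at most $k$ switches per path | $\Theta(M/(k+1)+\log M)$ | |
| Best 1-routine tree | $\Theta(\log M)$ | $\Theta(1+\log w)$ |

**1. The published heuristics can make the same mistake.**

*Theorem 3: On $G_L$, the entropy heuristic, the published signature heuristic, and their hybrid all have ratio at least $(M-1)/10$.*

*Proof:* Suppose the survivors are row 0 and the rows $(u,a)$ with $u\ge t$. Column $X_t$ marks probability $3\delta2^{-t}$, while every other column marks less than $2\delta2^{-t}$. The entropy heuristic therefore chooses $X_t$.

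Now grow a signature of row 0 that so far contains at most one $Y$ column. Let $u\ge t$ be the least index for which $X_u$ is missing. Then $X_u$ newly separates probability at least $2\delta2^{-u}$, and each $Y_a$ separates less. So only $X$ columns are added to any seed, and the generator returns $\{X_t,\ldots,X_L\}$. Step 2 selects row 0, because $0.97/L>\delta$, and Step 3 also chooses $X_t$.

By induction, row 0 pays $L$. The ratio is at least $0.97L/3.03\ge(M-1)/10$. ◇

The system $G_L$ is a variant of an example of Dasgupta (2004), in which a geometric prior makes the most balanced test a poor choice. Here the third $Y$ column defeats the seeds, and the heavy row controls Step 2.

**2. With cheapest signatures, guess-and-verify is governed by the width of the prior.**

*Theorem 4: With $\alpha$-accurate signatures, the signature heuristic has ratio at most $2\alpha w$. For every prior, there is a system in which every tree that inspects only columns of cheapest signatures has ratio at least $(\lfloor w/2\rfloor-1)/5$.*

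*Proof:* At each node let $\Phi=\sum\min\{p_is_{i'},\,p_{i'}s_i\}$, summed over unordered pairs of surviving rows, including $i=i'$. This is the cost of checking all the signatures in the order given by the ratio rule of Smith (1956).

If Step 2 selects $i$, the term of $\{i,i'\}$ equals $p_{i'}s_i$ for every $i'\in S$. An inspection of cost $c\le s_i$ either separates this pair or lowers its term by at least $p_{i'}c$. No other term increases. Hence $c\,p(S)$ is at most the value of $\Phi$ at the node minus its values at the two children. Summing over the tree and using (2), the cost is at most

$$\Phi(\text{root})\le\sum_is_i\sum_{i':\,p_{i'}\le p_i}p_{i'}\le2\alpha w\,\mathrm{OPT}.$$

For the lower bound, assume $n=\lfloor w/2\rfloor\ge2$, and form $n$ disjoint pairs of rows with probabilities in some interval $[a,2a]$. Give each paired row a column of cost 1 that marks only that row. Give each pair, and each unpaired row, a column of cost $\epsilon<1$ that marks it. Inspecting the cheap columns first gives $\mathrm{OPT}\le M\epsilon+4na\le5na$ for small $\epsilon$.

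Call a pair *intact* if both of its rows survive. For a row in an intact pair, a cheapest signature is one column of cost 1. For any other row, it is one column of cost $\epsilon$. While two pairs are intact, the column of an intact pair isolates no row, so it is not inspected. Along the all-zero path, the first $n-1$ pairs are therefore broken one at a time, each by an inspection of cost 1. Both rows of the $r$th of these pairs pay at least $r$. The expected cost is at least $an(n-1)$. ◇

**3. With accurate signatures, the two heuristics are provably complementary.**

*Theorem 5: With $\alpha$-accurate signatures, the hybrid has ratio at most $4\alpha+2\log\min\{M,6w\}$. The entropy heuristic, and hence the published hybrid, has ratio at most $4M$.*

*Proof:* Call row $i$ *dominant* at $S$ if $i\in S$ and $p_i>p(S)/2$. The nodes where $i$ is dominant form a final segment of its path. Fix an integer $g\ge0$. Use the signature heuristic on each such segment, except at its first $g$ nodes, and use the entropy heuristic everywhere else. We show that this tree has ratio at most

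$$2H^*+2g+4\alpha.\tag{3}$$

At a node, write $\rho=\max_jh(q_j)/c_j$. There are three kinds of nonterminal nodes.

*No dominant row.* Walk down $T^*$, always taking the answer that is more likely in $S$. Stop at the last node that is reached by more than half of the probability of $S$. This node is nonterminal, since no row is dominant. The columns met, including the last, have $\sum q_j\ge1/2$. Since $h(q)\ge2q$ on $[0,1/2]$, they cost at least $1/\rho$ in total. So the rows with $\ell_i\ge1/\rho$ carry more than half of $p(S)$.

The node contributes $p(S)h(q)/\rho=\int_0^{1/\rho}p(S)h(q)\,dx$ to the expected cost. Fix $x$, and consider the nodes of this kind with $1/\rho\ge x$. The topmost ones are disjoint and have total probability at most $2\Pr[\ell_i\ge x]$. By (1), the sum of $p(S)h(q)$ over all of them is at most $2H^*\Pr[\ell_i\ge x]$. Integrating over $x$ gives $2H^*\,\mathrm{OPT}$.

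*Dominant row $i$, entropy column.* Let $r=1-p_i/p(S)<1/2$. Every column has $q_j\le r$, and the balances in a cheapest signature of $i$ sum to at least $r$. Concavity gives $h(q_j)\ge q_jh(r)/r$, so $\rho\ge h(r)/\sigma_i(S)$. The chosen column thus costs at most $h(r)/\rho\le\ell_i$, and the node contributes at most $2p_i\ell_i$. These nodes contribute at most $2g\,\mathrm{OPT}$ in all.

*Dominant row $i$, signature column.* These nodes are consecutive on the path of $i$. Let $\lambda$ be the value of $s_i/p_i$ at the first of them, and follow the quantity

$$\Psi=\sum_{i'\in S}\min\{s_{i'},\lambda p_{i'}\}$$

down the path. Initially $\Psi\le\lambda p(S)\le2\alpha\ell_i$. The row $i'$ selected in Step 2 always has $s_{i'}/p_{i'}\le s_i/p_i\le\lambda$. Its term is therefore $s_{i'}$, and each inspection lowers $\Psi$ by at least its cost. Every node here has $p(S)\le2p_i$, so together they contribute at most $4\alpha p_i\ell_i$.

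This proves (3). Taking $g=0$ and using (2) gives the first claim. Taking $g=M$ removes the third kind of node, and gives ratio at most $2\log M+2M\le4M$ for the entropy heuristic. ◇

With cheapest signatures, all the hybrid's inspections are 1-routine. Theorem 1 then shows that Theorem 5 is tight, up to a constant factor, for every prior.

The rule with $g=0$ needs no search. Together with greedy covering by row counts, it runs in polynomial time and has ratio at most $4+6.9\ln M$. Ratio $O(\log M)$ for general costs and priors was first obtained by Gupta et al. (2017). Zhuo and Nagarajan (2025) prove $8(1+\ln M)$ for a greedy rule that also allows tests with many answers. Their analysis likewise follows the heavy answers down an optimal tree.

**4. The hybrid must alternate often.** Assign each nonterminal node of a hybrid tree to a heuristic that proposes its column. A *switch* is a change of heuristic between consecutive nodes.

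*Theorem 6: With cheapest signatures, the best hybrid tree with at most $k$ switches per path has worst-case ratio $\Theta(M/(k+1)+\log M)$.*

*Proof:* For the upper bound, take $g=\lceil2M/(k+1)\rceil$ in (3). Every run of signature nodes is preceded by $g$ entropy nodes. A path has fewer than $M$ inspections, so it has fewer than $2M/g\le k+1$ switches.

Theorem 1 gives the lower bound $\Omega(\log M)$. For the other term, let $n\ge2$ and form blocks $b=1,\ldots,4(k+1)$ as follows.

- Odd blocks are copies of $G_n$.
- Even blocks are copies of the system in Theorem 4, with $2n$ equally likely rows and $\epsilon=1/n$.
- One last block follows these. It has a single row $\omega$ and no columns.

In block $b$, multiply probabilities by $\Lambda^{-b}$ and costs by $\Lambda^b$, where $\Lambda$ is large in terms of $n$ and $k$. Normalization does not affect ratios. These columns are zero outside their own blocks. Each odd block $b$ also has a *gate* column, of cost $\Lambda^b$, that marks all rows of later blocks. There are $2(k+1)(5n+1)+1$ rows.

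A good tree treats the blocks in order. In an odd block it inspects the $Y$ columns, followed by the $X$ columns if one answer was positive and by the gate otherwise. In an even block it inspects the pair columns first. These blocks contribute at most $4.03+O(1/\Lambda)$ and $2+O(1/\Lambda)$, respectively. Hence $\mathrm{OPT}\le14(k+1)$.

On the path of $\omega$, any hybrid tree also treats the blocks in order. To see this, suppose that all rows before block $b$ are excluded, some row of block $b$ survives, and all later rows survive.

- A column of block $b$ separating that row from $\omega$ is cheaper than every later column and at least as balanced. So the entropy heuristic stays in block $b$.
- Rows of block $b$ have $p_i/s_i=\Omega(\Lambda^{-2b})$, and their cheapest signatures lie in block $b$. Later rows have $p_i/s_i=O(\Lambda^{-2b-1})$. So the signature heuristic stays there too.

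Group the blocks into $2(k+1)$ consecutive odd-even couples. On the path of $\omega$, at least $k+2$ couples contain no switch. If such a couple uses the entropy heuristic, its odd block inspects $X_1,\ldots,X_n$ and contributes at least $0.97n$. If it uses the signature heuristic, its even block contributes at least $(n-1)/2$, by the argument of Theorem 4. The ratio is therefore at least $(n-1)/28$. Take the largest $n$ that fits in $M$ rows. If no $n\ge2$ fits, then $M/(k+1)$ is bounded and there is nothing to prove. ◇

## 4. CONCLUSIONS

With cheapest signatures, the two heuristics chosen by QCD form a hybrid whose worst case is within a constant factor of that of the best routine tree, for every prior. Further splitting criteria based on cost and balance cannot change that order. Inspired questions can, but $d$ of them per case reduce the worst-case ratio by only a factor of order $\log(d+2)$.

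These results do not contradict QCD's averages over random problems. They also leave open the performance of lookahead procedures that may depart from routine questions at every node, and the case in which several rows represent one class.

## Appendix: Proof of Theorem 1

*Proof of Theorem 1.* Put $B=32(d+1)$, $n=\lfloor\log_Bw\rfloor$, and $m=B^n$. Note that $\log B\le6\log(d+2)$. Let $n_0$ be a large absolute constant. If $n<n_0$, then $\log w/\log(d+2)\le6n_0$, and the identity matrix satisfies the theorem for any $\gamma\le1/(6n_0)$.

Assume therefore that $n\ge n_0$. Then $m$ is large and, uniformly in $B$,

$$B^3n^2\le m^{1/100},\qquad K:=w^{1/10}\le m^{1/5}.$$

*The system.* Choose a *core* $C$ of $m$ rows whose probabilities are within a factor of 2 of one another. Let $\mu$ be $p$ conditioned on $C$, so that $\mu(i)\le2/m$. Name the core rows by the strings in $\{1,\ldots,B\}^n$.

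Put $x_t=4B^{-t}$, and let $\tau$ be the least $t$ with $x_t\le(Bn)^{-2}$. Then $\tau\le n$ and $x_\tau\ge B^{-3}n^{-2}\ge m^{-1/100}$. There are three kinds of columns.

o *Singletons.* Every row has a column marking only that row. It costs $m^{-1/2}$ for a core row and $\min\{m^{-1/2},p(C)/M\}$ for any other row.

o *Prefix columns.* For each string of length $t$, with $1\le t<n$, one column marks the core rows that begin with it. It costs $2h(x_{\min\{t,\tau\}})$.

o *Decoys.* For each $1\le t\le\tau$, there are $\lceil m^{1/4}\rceil$ columns of *type* $t$, each costing $h(x_t)$. They are zero outside the core. Their core entries are independent, each equal to 1 with probability $x_t$.

There are at most $M+m/31+n\lceil m^{1/4}\rceil\le2M$ columns. Prefix columns and decoys cost between $m^{-1/100}$ and 2. We identify a column with the set of rows it marks.

*A cheap tree.* First inspect the singletons of the rows outside the core, at total cost at most $p(C)$. Then find the letters of the core row in order. This takes at most $B$ prefix columns for each letter but the last, and at most $B$ singletons for the last. We have $h(x_t)\le x_t\log(e/x_t)\le4tB^{-t}\log B$ and $h(x_\tau)\le2\sqrt{x_\tau}\le2/(Bn)$. Finding the letters therefore costs at most

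$$2B\sum_{t\ge1}h(x_t)+2Bn\,h(x_\tau)+Bm^{-1/2}\le9\log B+5.$$

Since $\log B\ge5$, it follows that $\mathrm{OPT}\le11\,p(C)\log B$.

*Fixing the decoys.* A *pattern* $E$ prescribes answers for at most $r=m^{1/10}$ distinct decoys. We identify it with the set of core rows giving those answers. Its *nominal probability* $\pi(E)$ is the product of the corresponding factors $x_t$ or $1-x_t$.

Let $\eta=m^{-1/3}$, and let $Z$ be either $C$ or a prefix column. The variable $\mu(E\cap Z)$ is a sum of independent terms with ranges $[0,\mu(i)]$, and $\sum_i\mu(i)^2\le2/m$. By Hoeffding's inequality,

$$|\mu(E\cap Z)-\pi(E)\mu(Z)|\le\eta\tag{4}$$

fails with probability at most $2\exp(-m^{1/3})$. There are at most $(m+1)^{r+1}$ pairs $(E,Z)$. We may therefore fix the decoys so that (4) holds for all of them.

*Pruning a tree.* Let $T$ have at most $d$ $K$-inspired inspections per path, and put $b=(\log m)/40\ge2$. For a node $v$, let $E_v$ list the decoy answers on its path, and write $\pi(v)=\pi(E_v)$.

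Form a subtree $T'$ from the root downward. At a decoy, keep both children. At any other column, keep only the child with answer 0. Stop at $v$ if the cost already spent is at least $b$ or if $\pi(v)<m^{-1/5}$. Call a node of $T'$ *open* if neither stopping condition holds.

The path to any node $v$ of $T'$ costs less than $b+2$. It therefore contains at most $(b+2)m^{1/100}\le r-1$ decoys. Its singletons exclude core rows of total $\mu$-measure at most $2(b+2)m^{-1/2}\le\eta$.

Suppose that this path contains at most $d$ prefix columns. The rows they exclude lie in at most $d$ one-letter prefix sets, whose total measure is at most $2d/B\le1/16$. Apply (4) to $C$ and to each of these sets. For every pattern $E$ that equals or extends $E_v$, this gives

$$\mu(S_v\cap E)\ge\tfrac{15}{16}\pi(E)-(d+2)\eta.\tag{5}$$

*Claim: an open node is not a leaf of $T$, and every prefix column is $K$-inspired there.*

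We use induction down the tree. Let $v$ be open. Its ancestors are open, so every prefix column on its path was inspired when inspected. There are thus at most $d$ of them, and (5) applies.

Let $Z$ be a prefix column of length $t'$, and put $t=\min\{t',\tau\}$. Then $\mu(Z)\le2B^{-t'}\le x_t/2$, so (4) gives

$$\mu(S_v\cap Z)\le\tfrac12\pi(v)x_t+\eta.$$

Let $Y$ be an uninspected decoy of type $t$. By (5) and $x_t\le1/8$, each answer to $Y$ is given by rows of $S_v$ of measure at least

$$\tfrac{15}{16}\pi(v)x_t-(d+2)\eta.$$

This exceeds the preceding bound, because $\pi(v)x_t\ge m^{-0.21}$ while $(d+3)\eta\le m^{-0.32}$. Thus $Y$ splits $S_v$, and $v$ is not a leaf. Moreover, $Y$ is strictly more balanced than $Z$ and costs half as much.

There are at least $m^{1/4}-r\ge K$ such decoys, so $Z$ fails condition (i). Every row has a signature of cost at most $m^{-1/2}$, and $Km^{-1/2}<m^{-1/100}$. So $Z$ also fails condition (ii). This proves the claim.

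*The cost of $T$.* By the claim, every leaf of $T'$ satisfies a stopping condition, and (5) holds at every leaf. Consider the random walk down $T'$ that answers 1 to a decoy of type $t$ with probability $x_t$. It ends at leaf $v$ with probability $\pi(v)$. Each decoy costs exactly the entropy of its step. By the chain rule, the entropy of the final leaf equals the walk's expected spending on decoys, so

$$\sum_{v\text{ leaf of }T'}\pi(v)\log\frac1{\pi(v)}\le b+2\le\frac{\log m}{20}.$$

The leaves with $\pi(v)<m^{-1/5}$ therefore have total nominal probability at most $1/4$. The other leaves number at most $m^{1/5}$, and each is reached after spending at least $b$. Their sets $S_v$ are disjoint. By (5), their total $\mu$-measure is at least

$$\tfrac{15}{16}\cdot\tfrac34-(d+2)\,\eta\,m^{1/5}\ge\tfrac12.$$

Hence $T$ has expected cost at least $p(C)\,b/2=p(C)\,n\log B/80$, and its ratio is at least $n/880$. Finally,

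$$n\ge\frac{\log w}{2\log B}\ge\frac{\log w}{12\log(d+2)},$$

so the theorem holds with $\gamma=\min\{1/(6n_0),\,1/10560\}$. ◇
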